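# THE COMPLEXITY OF IDEAL CHEMICAL EQUILIBRIUM WITH A FIXED NUMBER OF PHASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider ideal chemical systems with integer stoichiometry, rational totals and equilibrium constants, and a bounded feasible set containing a positive point. With one phase, or with a given positive amount of inert matter in every phase, the logarithms of all equilibrium amounts can be approximated in polynomial time. With two phases and no inert matter, even a crude approximation of the composition is as hard as PosSLP, the sign problem for arithmetic circuits. Conversely, for any fixed number of phases, polynomially many arithmetic operations decide which phases occur and give exponentially many digits of an equilibrium. Neither uniqueness nor nondegeneracy is assumed. Thus, for every fixed bound $p\ge2$ on the number of phases, the problem is polynomial-time equivalent to PosSLP. For unrestricted $p$ we obtain a subexponential bound on the number of operations.

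## I. INTRODUCTION

The equilibrium of an ideal chemical system is the solution of a convex program, which we write in the notation of Bigelow [1]. There are $n$ species, divided into $p$ nonempty compartments, or phases. Species $j$ lies in compartment $\langle j\rangle$. For amounts $x_j\ge0$, put $\bar x_P=\sum_{j\in P}x_j$ and $\hat x_j=x_j/\bar x_{\langle j\rangle}$. An equilibrium is a solution of

$$\text{Min } F(x)=\sum_j x_j(c_j+\log\hat x_j),\qquad x\in H=\{x\ge0\mid Ax=b\}.\tag{I.1}$$

Terms with $x_j=0$ are zero. We write $F^*$ for the minimum and $M$ for the set of equilibria.

Throughout, $A$ is an $m\times n$ integer matrix of rank $m$. The vector $b$ and the constants $K_j=e^{-c_j}$ are rational. All are given in binary, with total length $L\ge n$. We assume that $H$ is bounded and contains a strictly positive point. Boundedness holds when every species has positive mass and mass is conserved. Positivity can be arranged for a feasible problem by linear programming ([1], Appendix).

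For multipliers $\pi\in\mathbb R^m$, define the virtual mole fractions

$$\xi_j(\pi)=\exp(A_j^T\pi-c_j),\qquad \bar\xi_P(\pi)=\sum_{j\in P}\xi_j(\pi).\tag{I.2}$$

A point $x\in H$ is an equilibrium if and only if, for some $\pi$,

$$x_j=\bar x_{\langle j\rangle}\,\xi_j(\pi)\quad\forall j,\qquad \bar\xi_P(\pi)\le1\quad\forall P\tag{I.3}$$

([1], Section IV.2). We call such a $\pi$ optimal. It satisfies $b^T\pi=F^*$.

Compartments may vanish, and equilibria need not be unique. Bigelow avoids both difficulties by placing a slack, an amount $s>0$ of inert matter, in each compartment. The perturbed solution is the unique $x^s\in H$ such that, for some $\pi^s$,

$$x_j^s=(\bar x^s_{\langle j\rangle}+s)\,\xi_j(\pi^s)\quad\forall j.\tag{I.4}$$

He then proposes dual methods for returning to the unperturbed problem, without a bound on the work. We ask what each of these two stages costs.

It is now known that $F^*$ can be approximated in polynomial time [2, 3, 4]. This does not give the composition. A species may have amount $2^{-2^{\Omega(n)}}$, and an energy difference of the same size may decide which compartment holds all the matter.

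**Theorem I.1:** Let $s,\varepsilon\in(0,1]$ be rational. All the numbers $\log x_j^s$ can be computed to within $\varepsilon$, in time polynomial in $L$ and the lengths of $s$ and $\varepsilon$. If $p=1$, the same is true of the unique equilibrium without slack.

PosSLP [5] is the problem of deciding whether an integer, given by a circuit over $1,+,-,\times$, is positive. It contains the comparison of sums of square roots, and is not known to be in NP.

**Theorem I.2:** From an instance of PosSLP one can construct, in polynomial time, a system with two compartments and a unique equilibrium. The pair $(\bar x_1,\bar x_2)$ is $(1,0)$ if the answer is yes, and $(0,1)$ otherwise. The entries of $A$ and $b$ lie in $\{0,\dots,6\}$, and $K_j\in\{\frac12,1,2\}$.

Our main result is a matching upper bound. An *operation* is a bit operation, or an exact arithmetic operation or comparison on rationals. A computation with $T$ operations can be simulated in time polynomial in $T$ with a PosSLP oracle [5].

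Call a compartment *$\eta$-present* if $\bar x_P\ge\eta$ in some equilibrium. Call it *$\eta$-absent* if $\bar\xi_P(\pi)\le1-\eta$ for some optimal $\pi$. Otherwise call it *$\eta$-marginal*.

**Theorem I.3:** Let $\eta,\varepsilon\le1$ be powers of two, and put $N=L+\log(1/\eta)+\log\log(4/\varepsilon)$. Let $k$ be the number of $\eta$-marginal compartments, which need not be known. With

$$N^{O(\min\{k+1,\ \sqrt p\})}$$

operations one can:

(a) list the compartments that are nonempty in at least one equilibrium;

(b) compare $e^{F^*}$ exactly with a positive rational included in the input;

(c) compute a vector within Euclidean distance $\varepsilon$ of $M$.

**Corollary I.4:** Fix $p\ge2$, and consider systems with at most $p$ compartments and any number of species and mass-balance laws. Deciding whether a given compartment occurs in some equilibrium is polynomial-time Turing equivalent to PosSLP. So is finding a rational vector within a given positive rational distance of an equilibrium.

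The distinction between nearly solving a problem and being near a solution was developed by Etessami and Yannakakis [6]. Newton's method has been combined with a PosSLP oracle for square roots [5] and for branching processes [7]. Tarasov and Vyalyi [8] encode circuits in semidefinite programs, using constraints for every gate; Theorem I.2 has only two nonlinear constraints in its dual. For the exact questions (a) and (b), general real algebraic methods [9] need a number of operations exponential in the number of variables. The recent strongly polynomial algorithms for linear programming (see [10]) do not treat the nonlinear problem (I.1).

## II. THE PROBLEM WITH SLACKS

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. Let $\Delta$ bound the absolute values of all subdeterminants of $A$, let $R\ge1+\max_H\sum_jx_j$, and put $\kappa=1+m\Delta$. These can be taken to be integers of polynomial length.

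We use the shallow-cut ellipsoid method ([11], Section 3.3) in the following form. An unknown ball of radius $r\le1$ lies within a known distance $R'\ge1$ of the origin of $\mathbb R^d$. The method presents ellipsoids containing the ball. Given one with center $Z$, we must either stop or supply a nonzero rational vector $a$. On the ball, $a^T(y-Z)$ must be at most $1/(d+1)$ times its maximum over the ellipsoid. We are forced to stop after polynomially many steps in $d$ and $\log(R'/r)$, and all numbers have polynomial length.

### 1. The Reduced Form

If the sizes of the compartments are prescribed, the problem takes Bigelow's reduced form ([1], Section II.2):

$$\text{Min }\sum_jx_j(u_j+\log x_j-1),\qquad x\in H.\tag{II.1.1}$$

Its unique solution $x[u]$ is the point of $H$ with $\log x[u]=A^T\pi[u]-u$ for some $\pi[u]$. In this subsection and the next, $H$ need not be bounded.

For a positive diagonal matrix $X$, put $S_X=(AXA^T)^{-1}AX$.

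**Lemma II.1.1:** Both $\|S_Xv\|$ and $\|A^TS_Xv\|$ are at most $m\Delta\|v\|$. Both $\pi[u]$ and $\log x[u]$ are $\kappa$-Lipschitz functions of $u$ in the maximum norm.

**Proof:** By the Cauchy–Binet formula, $S_Xv$ is a convex combination of the vectors $A_B^{-T}v_B$, where $B$ runs over the bases of $A$ [12]. By Cramer's rule, the entries of $A_B^{-1}$ and $A_B^{-1}A$ are at most $\Delta$ in absolute value. This proves the first statement. Differentiating $Ax[u]=b$ gives $d\pi=S_X\,du$ with $X=\operatorname{diag}x[u]$, which proves the second. QED.

In particular, linear programming gives a positive $x^0\in H$ of polynomial length. Since $\pi[-\log x^0]=0$, we have $\|\pi[u]\|\le\kappa\|u+\log x^0\|$.

### 2. The Trace Species

The gradient of the dual objective is dominated by the abundant species, and gives almost no information about the others. We therefore remove those errors of mass balance that are small in relative terms, by changing $u$ slightly, and cut with the errors that remain. The use of a basis of most abundant species is traditional [13].

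**Theorem II.2.1:** For rational $u$ and $\varepsilon\in(0,1]$, a vector within $\varepsilon$ of $\pi[u]$ can be computed in polynomial time.

**Proof:** Put $\Gamma=8\kappa n^4\Delta^3$, and $\theta_l=\varepsilon(8\Gamma)^{-l}/(2\kappa)$ for $1\le l\le m+1$. Let $C$ be the cube of radius $\theta_{m+1}$ about $\pi[u]$. Given a rational $\pi$, we shall either accept it or separate it from $C$. The ellipsoid method then completes the proof.

Let $x_j=\exp(A_j^T\pi-u_j)$. Choose greedily a basis $B$ maximizing $\sum_{i\in B}\log x_i$. Put $\tilde A=A_B^{-1}A$ and $\tilde b=A_B^{-1}b$, with rows indexed by $B$. Then

$$\tilde A_{ij}\ne0\ \Longrightarrow\ x_j\le x_i .\tag{II.2.1}$$

The relative errors of mass balance are

$$r_i=\sum_j\tilde A_{ij}\frac{x_j}{x_i}-\frac{\tilde b_i}{x_i}.$$

The sum here is at most $n\Delta$ in absolute value. So floating-point arithmetic, with exponents in binary, gives $r_i$ with error $2^{-q}\max(1,|r_i|)$ in time polynomial in $q$ and the data.

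The $m+1$ intervals $[\theta_l/2,\,2\Gamma\theta_l]$ are disjoint, so one of them contains no computed $|r_i|$. We thus find $\theta=\theta_l$ such that each $i\in B$ is known to be *small*, with $|r_i|\le\theta$, or *large*, with $|r_i|\ge\Gamma\theta$.

Put $x_i'=x_i(1-r_i)$ for small $i$, and $x'_j=x_j$ for all other species. Then $\log x'=A^T\pi-u'$ with $\|u'-u\|\le2\theta$. Moreover $\tilde Ax'-\tilde b=\gamma$, where $\gamma_i=r_ix_i$ for large $i$ and $\gamma_i=0$ for small $i$.

If no index is large, then $\pi=\pi[u']$. By Lemma II.1.1, $\|\pi-\pi[u]\|\le2\kappa\theta\le\varepsilon$, and we accept.

Otherwise put $a=A_B\gamma/\|\gamma\|$ and $y=x[u']$. Since $A_B\gamma=A(x'-y)$,

$$a^T(\pi-\pi[u'])=\frac1{\|\gamma\|}\sum_j(x_j'-y_j)(\log x_j'-\log y_j).\tag{II.2.2}$$

Every term is nonnegative. Take $i$ with $|\gamma_i|=\|\gamma\|$. As $\gamma=\tilde A(x'-y)$, some $j$ with $\tilde A_{ij}\ne0$ has $|x'_j-y_j|\ge\|\gamma\|/(n\Delta)$. This $j$ is either $i$ or nonbasic, so by (II.2.1),

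$$x'_j=x_j\le x_i\le\|\gamma\|/(\Gamma\theta).$$

Hence $|\log x'_j-\log y_j|\ge\Gamma\theta/(2n\Delta)$, and (II.2.2) is at least $\Gamma\theta/(2n^2\Delta^2)=4\kappa n^2\Delta\theta$.

Every $\pi''\in C$ is within $3\kappa\theta$ of $\pi[u']$, and $\|a\|_1\le m^2\Delta$. Therefore $a^T(\pi-\pi'')\ge\theta$. Because of this margin, polynomially many digits of $a$ suffice for a cut. They can be computed, since each large $r_i$ is available with small relative error. QED.

With $b=0$, the theorem approximates the minimizer of $\sum_jK_j\exp(A_j^T\pi)$ in polynomial time whenever the origin is interior to the convex hull of the $A_j$. This task also arises for torus actions [14]. The guarantees in [3, 4] concern the value and the gradient instead.

### 3. The Sizes of the Compartments

Fix $0<s\le1$. For positive $\lambda\in\mathbb R^p$, let $x(\lambda)$ and $\pi(\lambda)$ solve (II.1.1) with $u_j=c_j-\log\lambda_{\langle j\rangle}$. Define

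$$G(\lambda)=\min_{x\in H}\sum_jx_j\Big(c_j+\log\frac{x_j}{\lambda_{\langle j\rangle}}-1\Big)+\sum_P(\lambda_P-s\log\lambda_P).$$

The minimum equals $b^T\pi(\lambda)-\sum_jx_j(\lambda)$, and

$$\lambda_P\,\partial G/\partial\lambda_P=\lambda_P-\bar x_P(\lambda)-s.\tag{II.3.1}$$

**Lemma II.3.1:** Let primes denote derivatives in a direction $h$. Put $v_P=h_P/\lambda_P$ and $\beta=\kappa+2$. Then

$$s|v|^2\le G''\le R|v|^2,\qquad |G'''|\le\beta\|v\|\,G''.$$

**Proof:** Write $v_j=v_{\langle j\rangle}$, and let $w=A^TS_X(v_j)_j$ with $X=\operatorname{diag}x(\lambda)$. Thus $w$ is the projection of $(v_j)_j$ on the row space of $A$, with weights $x_j$. By the proof of Lemma II.1.1, $\xi_j'=-w_j\xi_j$. Hence

$$x_j'=x_j(v_j-w_j),\qquad (x_jv_j)'=(h_{\langle j\rangle}\xi_j)'=-x_jv_jw_j.$$

Differentiating $G'=\sum_Ph_P-\sum_jx_jv_j-s\sum_Pv_P$, we get

$$G''=\sum_jx_jv_jw_j+s|v|^2=\sum_jx_jw_j^2+s|v|^2.\tag{II.3.2}$$

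The last sum is at most $\sum_jx_jv_j^2$, which gives the bounds on $G''$. It is also the maximum of $\sum_jx_j(2v_jw_j-w_j^2)$ over all $w$ in the row space. We may therefore differentiate that expression with $w$ held fixed, and obtain

$$G'''=\sum_jx_jw_j^2(w_j-3v_j)-2s\sum_Pv_P^3 .$$

Finally, $\|w\|\le m\Delta\|v\|$. QED.

So $G$ is strictly convex. By (II.3.1), its minimum over $[s,R]^p$ is a stationary point $\lambda^s$. Stationarity is exactly (I.4), with $x^s=x(\lambda^s)$ and $\lambda_P^s=\bar x^s_P+s$.

**Lemma II.3.2:** We have $b^T\pi^s\le F^*\le F(x^s)\le b^T\pi^s+ps$. For every equilibrium $x^*$ and every optimal $\pi^*$,

$$\lambda_P^s\ge\bar x_P^*/p,\qquad \bar x_P^s\,(1-\bar\xi_P(\pi^*))\le ps.\tag{II.3.3}$$

**Proof:** For all $x\in H$ and all $\pi$, Jensen's inequality gives

$$F(x)-b^T\pi=\sum_jx_j\log\frac{\hat x_j}{\xi_j(\pi)}\ge\sum_P\bar x_P\,(1-\bar\xi_P(\pi)).\tag{II.3.4}$$

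At $(x^s,\pi^s)$ the middle expression is $\sum_P\bar x^s_P\log(1+s/\bar x^s_P)\le ps$. Also $1-\bar\xi_P(\pi^s)=s/\lambda^s_P$. Now apply (II.3.4) to $(x^*,\pi^s)$ and to $(x^s,\pi^*)$. QED.

### 4. Proof of Theorem I.1

By Theorem II.2.1 and Lemma II.1.1, we can approximate $G$ and its gradient on $[s,R]^p$ in polynomial time. The ellipsoid method therefore finds a near-minimizer ([11], Section 4.3). The Hessian is at least $s/R^2$ on this box, so we obtain $\lambda^s$ to any polynomial number of digits. One more use of Theorem II.2.1 and Lemma II.1.1 gives $\log x^s$.

Now let $p=1$. Our assumptions on $H$ imply $b\ne0$, so $\bar x\ge\|b\|/\Delta$ on $H$. By (I.3), an equilibrium $x^*$ is positive and equals $x(\lambda)$ at $\lambda=\bar x^*$. For $x\in H$, the identity in (II.3.4) and Pinsker's inequality give the first of the relations

$$\|\hat x-\hat x^*\|_1^2\le\frac{2(F(x)-F^*)}{\bar x},\qquad \frac b{\bar x}-\frac b{\bar x^*}=A(\hat x-\hat x^*).$$

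The second is mass balance. Together they show that $x^*$ is unique. Since $F(x^s)-F^*\le s$, they also show that an $s$ of polynomial length makes $|\log(\lambda^s/\bar x^*)|\le\varepsilon/(2\kappa)$. Then $\|\log x^s-\log x^*\|\le\varepsilon/2$ by Lemma II.1.1. QED.

## III. A CLOSER LOOK AT VERY SMALL SLACKS

To prove Theorem I.3 we compute $\lambda^s$ for a doubly exponentially small $s$. Reducing $s$ by a constant factor at a time would take exponentially many steps. Instead we construct a Newton method whose starting point needs only polynomially many correct digits, and then search for those digits.

Let $\Omega=2^{2^t}$, where $t$ exceeds $L$ by a sufficiently large absolute constant and

$$\Omega\ge36\beta^2pR/s.$$

In Subsections 1–3, "polynomial" means polynomial in $t$. Note that a power of two whose exponent has polynomial length can be formed by repeated squaring.

### 1. Evaluating the Derivatives

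**Lemma III.1.1:** Fix a constant $C$, and let $\lambda\in[\Omega^{-2},\Omega^2]^p$ be rational. Polynomially many operations give $x(\lambda)$ and the numbers $e^{\pi_i(\lambda)}$ with relative error $\Omega^{-C}$. They also give (II.3.1), and the matrix of the quadratic form (II.3.2) in $v$, with absolute error $\Omega^{-C}$.

**Proof:** Bisection finds the binary exponent and the leading digits of each $\lambda_P$. Theorem II.2.1 then gives $\pi(\lambda)$ to polynomially many digits. From these we form a positive rational vector $z$ such that $e=\pi(\lambda)-\log z$ has $\|e\|\le1/(100\kappa^3)$. Repeat the step

$$x_j=\lambda_{\langle j\rangle}K_j\prod_iz_i^{a_{ij}},\qquad d=(AXA^T)^{-1}(b-Ax),\qquad z_i\leftarrow z_i(1+d_i).$$

Here $d=S_X(\exp(A^Te)-1)$ and $e=S_XA^Te$, so $\|d-e\|\le\kappa^3\|e\|^2$. The new error is therefore at most $5\kappa^3\|e\|^2$, and $O(t)$ steps suffice.

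The sum $\sum x_jw_j^2$ equals $\sum x_jv_j^2$ minus the minimum of $\sum x_j(v_j-w_j)^2$ over the row space. A relative error $\delta$ in $x$ changes it by at most $2\delta R|v|^2$. QED.

### 2. A Local Method

The third-derivative condition below is a form of the compatibility condition of [2], as used by Bach [15]. Regularized Newton methods are known to converge quadratically at singular solutions under a local error bound [16]. Here we need a radius of convergence that depends only very weakly on the conditioning. We obtain it by passing the eigenvalues of the Hessian one at a time.

**Lemma III.2.1:** Let $f$ be three times continuously differentiable on the ball $|y|\le2$ in $\mathbb R^p$. Suppose that $|\nabla f(0)|\le\Omega^2$, that all Hessian eigenvalues lie in $[1/\Omega,\Omega]$, and that

$$|D^3f(y)[h,h,h]|\le|h|\,D^2f(y)[h,h].$$

There is a procedure that either fails or returns $y$ with $|y|\le1$ and $|\nabla f(y)|\le2\Omega^{-12}$. It uses polynomially many operations and evaluations of the gradient and Hessian, each with error $\Omega^{-100}$. It does not fail if $f$ has a stationary point $y^*$ with $|y^*|\le r_0$. Here $r_0=2^{-O(pt)}$ is independent of $f$, and $r_0\ge1/\Omega$.

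**Proof:** Let $J$ be a large constant times $pt$. Put $r_0=3^{-J}/100$ and $\rho_i=3^ir_0$. Start at $y=0$, and perform the following steps for $i=0,\dots,J$.

1. Evaluate $\gamma=\nabla f(y)$ and $Q(h)=h^T\nabla^2f(y)h$. If $|\gamma|\le\Omega^{-12}$, return $y$. Otherwise put $\psi(h)=\gamma^Th+Q(h)/2$.
2. For each radius $\rho=\rho_i^{2^l}$, $0\le l\le t+4$, find $h$ with $|h|\le2\rho$ and $\psi(h)\le\min_{|h'|\le\rho}\psi(h')$.
3. Among these pairs $(\rho,h)$, choose one minimizing $\psi(h)+\rho Q(h)/2$. Replace $y$ by $y+h$.

If no point has been returned, the procedure fails. All iterates satisfy $|y|\le3/100$.

For step 2, let $h(\nu)=-(\nabla^2f(y)+\nu I)^{-1}\gamma$. This minimizes $\psi$ on the ball of radius $|h(\nu)|$. Take $h(0)$ if its length is at most $2\rho$. Otherwise $|h(\Omega^{-2})|>\rho$, while $|h(\nu)|\le\rho$ for $\nu\ge\Omega^3/\rho$. Doubling $\nu$ at most halves the length. So bisection on the binary exponent of $\nu$ finds a length in $[\rho,2\rho]$.

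Now suppose $|y^*|\le r_0$. By induction, $|y-y^*|\le\rho_i$ at iteration $i$. Put $\delta=f(y)-f(y^*)$, and assume for the moment that evaluations are exact. Integrating the third-derivative bound along a segment gives, for $|h|\le1$,

$$\Big(\frac12-\frac{|h|}6\Big)Q(h)\le f(y+h)-f(y)-\gamma^Th\le\Big(\frac12+\frac{|h|}4\Big)Q(h).\tag{III.2.1}$$

Since $f(y+h/4)\ge f(y^*)$, it follows that

$$-\gamma^Th\le4\delta+\tfrac3{16}Q(h).$$

Consequently $\psi(h)\le0$ implies $Q(h)\le13\delta$. Likewise $f(y+h)\le f(y)$ implies $Q(h)/3\le-\gamma^Th$, and hence $Q(h)\le28\delta$.

By (III.2.1), the quantity minimized in step 3 is an upper bound for the change in $f$. So the next gap $\delta^+$ satisfies

$$\delta^+\le f(y+h')-f(y^*)+12\rho\delta\tag{III.2.2}$$

for every listed $\rho$ and every $|h'|\le\rho$. (If $f(y+h')>f(y)$, use the case $h'=0$.) Errors of evaluation change $\psi$ and $Q$ by $O(\Omega^{-100})$ on the unit ball, and add a term of that order to (III.2.2).

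If $\delta\le\Omega^{-30}$, then $|y-y^*|^2\le3\Omega\delta$ and $|\gamma|\le\Omega|y-y^*|$, so step 1 returns. Suppose then that $\delta>\Omega^{-30}$. Taking $h'=y^*-y$ and $\rho=\rho_i$ gives $\delta^+\le\delta/2$.

Let $\sigma_1\ge\dots\ge\sigma_p$ be the eigenvalues of $\nabla^2f(y^*)$, and put $\sigma_{p+1}=0$. We have $\delta\le\sigma_1$, so $\sigma_{j+1}<\delta\le\sigma_j$ for some $j$. Let $h'$ be the projection of $y^*-y$ on the first $j$ eigenvectors. By (III.2.1), applied at $y^*$,

$$|h'|\le\min\{\rho_i,\ (3\delta/\sigma_j)^{1/2}\},\qquad f(y+h')-f(y^*)\le\sigma_{j+1}/2 .$$

Take the smallest listed radius that is at least this minimum. Its square is also listed, so the radius is at most $(3\delta/\sigma_j)^{1/4}$. Thus (III.2.2) gives

$$\delta^+\le\max\{\sigma_{j+1},\ 40\,\delta\,(\delta/\sigma_j)^{1/4}\}.$$

While $j$ is unchanged, the ratio $\delta/\sigma_j$ falls below $40^{-8}$ in a bounded number of iterations. After that, each iteration raises it at least to the power $9/8$. So each of the $p$ values of $j$ lasts $O(t)$ iterations. QED.

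### 3. Solving or Separating

Put $r=r_0/(16\beta)$. This number has polynomial length.

**Lemma III.3.1:** Given a rational $\lambda^0\in[1/\Omega,\Omega]^p$, polynomially many operations produce one of the following:

(i) the vector $\lambda^s$, with relative error at most $\Omega^{-9}$;

(ii) a vector $a$ with $\|a\|=1$ and $\sum_Pa_P(\lambda^s_P/\lambda^0_P-1)\ge r$.

**Proof:** Let $f(y)$ be the value of $G$ at $\lambda_P=\lambda^0_P(1+y_P/(4\beta))$. For $\nu\ge0$ put

$$f_\nu(y)=\frac{f(y)+\nu|y|^2/2}{1+\nu},$$

and let $y_\nu$ be its minimizer. Thus $y_0$ corresponds to $\lambda^s$, and $|y_0|\le\Omega^3$. By Lemmas II.3.1 and III.1.1, we may apply Lemma III.2.1 to each $f_\nu$. By strong convexity, a returned point is within $\Omega^{-10}$ of $y_\nu$.

Since $\nabla f(y_\nu)=-\nu y_\nu$ and $\nabla f$ is monotone, we have $(\nu y_\nu-\nu'y_{\nu'})^T(y_\nu-y_{\nu'})\le0$. The cases $\nu'=\nu/2$ and $\nu'=0$, and monotonicity between $y_\nu$ and the origin, give

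$$|y_{\nu/2}|\le2|y_\nu|,\qquad y_\nu^Ty_0\ge|y_\nu|^2,\qquad |y_\nu|\le|\nabla f(0)|/\nu.\tag{III.3.1}$$

Run the procedure with $\nu=\Omega^{-12}$. If it returns $y$, then $|\nabla f(y)|\le4\Omega^{-12}$. So $|y-y_0|\le\Omega^{-10}$, and we have (i).

Suppose it fails. By (III.3.1) it succeeds at $\nu=\Omega^4$. Bisection on the exponent finds a power of two $\nu$ such that it fails at $\nu/2$ and returns some $y$ at $\nu$. The failure shows that $|y_{\nu/2}|>r_0$, so $|y_\nu|>r_0/2$. Therefore

$$y^Ty_0\ge|y_\nu|^2-\Omega^{-7}\ge r_0|y|/4 .$$

This is (ii), with $a=y/\|y\|$. QED.

### 4. Finding the Orders of Magnitude

A cut of type (ii) is deep only relative to $\lambda^0$, and the binary exponent of each $\lambda_P^s$ has exponentially many possible values. We use the cuts to identify one coordinate that has been overestimated, in the manner of Chubanov's method for linear inequalities [17].

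Let $S$ be a set of compartments. Suppose that for each $P\notin S$ we have a guess $g_P\in\{1,s\}$ satisfying

$$1/D\le\lambda^s_P/g_P\le D,\tag{III.4.1}$$

where $D\ge1$ is known. Let $I=S\cup\{0\}$. Put $e_0=0$, and $e_P=\lfloor\log_2\lambda_P^s\rfloor$ for $P\in S$. Then $\|e\|\le W$, where $W=2+\lceil\log_2(R/s)\rceil$. Put $d=p+1$ and $\tau=1/(20dD)$. We require also that $\Omega\ge2^{4pW+1}D/\tau$.

**Lemma III.4.1:** Let $q\in\mathbb Z^I$ with $\|q\|\le2pW$. With a number of operations polynomial in $t$ and $\log D$, we can either reach outcome (i) of Lemma III.3.1, or name an $i\in I$ at which $e_i-q_i$ is not maximal.

**Proof:** Put $g_P=2^{q_P-q_0}$ for $P\in S$. Define $X_0=1$, $X_P=\lambda^s_P/g_P$, and $Y=X/\max_{i\in I}X_i$. Then $Y\in[0,D]^d$.

It suffices to find any coordinate with $Y_i\le1/(4D)$. If $i\in I$, we name $i$, since $\lfloor\log_2X_i\rfloor=e_i-q_i+q_0$. If $i\notin I$, then (III.4.1) gives $Y_0\le1/4$, and we name $0$.

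Apply the ellipsoid method to the ball of radius $r\tau/(4d)$ about $Y$. Let $Z$ be the current center. There are three cases.

First, if some $Z_i>2D$, cut along coordinate $i$.

Second, suppose some $Z_i<\tau$, and let $w$ be the half-width of the ellipsoid in that coordinate. If $w<2(d+1)\tau$, then $Y_i\le(2d+3)\tau\le1/(4D)$, and we stop. Otherwise the inequality $Y'_i\ge-\tau$, valid for all $Y'$ in the ball, is an admissible shallow cut.

Third, suppose $Z\in[\tau,2D]^d$. Apply Lemma III.3.1 at $\lambda^0_P=g_PZ_P/Z_0$. In outcome (i) we stop. In outcome (ii), consider the linear form

$$\phi(Y')=\sum_Pa_P\Big(\frac{Y'_P}{Z_P}-\frac{Y'_0}{Z_0}\Big)-r\,\frac{Y'_0}{Z_0}.$$

It satisfies $\phi(Y)\ge0$ and $\phi(Z)=-r$. The absolute values of its coefficients sum to at most $2d/\tau$, so $\phi\ge-r/2$ on the ball. It therefore gives a cut, even after rounding to polynomially many digits. QED.

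The Appendix shows that such indices cannot be named indefinitely. Combining Lemma A.1 with Lemma III.4.1, we obtain:

**Corollary III.4.2:** Under (III.4.1), outcome (i) is reached within $(t+\log D)^{O(1+\sqrt{|S|})}$ operations.

### 5. Proof of Theorem I.3

We use the following consequence of quantifier elimination ([9], Theorem 14.16) and Cauchy's root bound. Let a subset of $\mathbb R$ be defined by a formula of length $\ell$, with at most two blocks of quantifiers and with integer polynomials of bounded degree. Then it is a finite union of points and intervals, and every nonzero endpoint has absolute value at least $2^{-2^{\mathrm{poly}(\ell)}}$.

In the variables $z_i=e^{\pi_i}>0$, conditions (I.3) and (I.4) are such formulas of polynomial length. Large powers are expressed by auxiliary variables and repeated squaring. Let $\omega$ be the rational in (b), and let $b_0$ be a common denominator of $b$. For optimal $\pi$,

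$$\Lambda=(e^{F^*}/\omega)^{b_0}=\omega^{-b_0}\prod_iz_i^{b_0b_i}.$$

Hence there is an explicit $\delta_0=2^{-2^{\mathrm{poly}(L)}}$ such that each of the numbers $\max_M\bar x_P$ and $|\Lambda-1|$ is either zero or at least $\delta_0$.

Let $\varepsilon'=\min\{\varepsilon/2,\ \delta_0/(8npb_0)\}$. Consider the set of $s\in(0,1]$ for which $x^s$ is farther than $\varepsilon'$ from $M$. It has a two-block definition of length polynomial in $N$. It does not accumulate at zero, because $H$ is compact and $F(x^s)\to F^*$. So there is an explicit $s=2^{-2^{\mathrm{poly}(N)}}\le\varepsilon'$ outside this set.

The algorithm is as follows.

1. Take this $s$, put $D=R+2p/\eta$, and choose $t$ polynomial in $N$ to meet the requirements above.
2. Put $s_0=\eta^2/(16p^2)$. By Theorem I.1, estimate each $\lambda_P^{s_0}$ within a factor of two. Set $g_P=1$ if the estimate is at least $\eta/(2p)$, and $g_P=s$ otherwise.
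3. Run the search of Corollary III.4.2 for each set $S$, in order of increasing size. Abandon any run that ends without outcome (i) or exceeds its bound. In alternation with these runs, perform the run in which $S$ contains every compartment. Stop at the first outcome (i).
4. Compute $x^s$ and the numbers $e^{\pi_i^s}$ by Lemma III.1.1.

Outcome (i) is correct whether or not the guesses are. By (II.3.3), for every slack $s'\le1$, an $\eta$-present compartment has $\eta/p\le\lambda_P^{s'}\le R$. An $\eta$-absent one has $s'\le\lambda_P^{s'}\le2ps'/\eta$. So step 2 distinguishes these two kinds, and (III.4.1) holds when $S$ is the set of marginal compartments. That run ends within $N^{O(k+1)}$ operations in all. The run with every compartment in $S$ needs no guesses, and takes $N^{O(\sqrt p)}$ operations.

By Lemma II.1.1, step 4 has relative error at most $\Omega^{-8}$. This proves (c).

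If $P$ occurs in some equilibrium, then $\lambda^s_P\ge\delta_0/p$. If not, then $\lambda_P^s\le s+n\varepsilon'\le\delta_0/(4p)$. This proves (a).

Finally, $0\le F^*-b^T\pi^s\le ps$. So the computed multipliers give $\Lambda$ with relative error at most $\delta_0/4$, which proves (b). QED.

### 6. Remarks

Part (b) applies to geometric programs. By the minimax theorem,

$$\inf_\pi\max_P\log\bar\xi_P(\pi)=-\min\Big\{F(x)\ \Big|\ x\ge0,\ Ax=0,\ \sum_jx_j=1\Big\}.$$

If the set on the right is empty, the infimum is $-\infty$. Otherwise we delete redundant rows and species forced to zero, and our assumptions hold. Thus the infimum of the maximum of a fixed number of posynomials can be compared exactly with $1$ in polynomial time with a PosSLP oracle. The coefficients are rational, the exponents are integers in binary, and the numbers of terms and variables are unrestricted.

We have not obtained a polynomial bound when the number of marginal compartments is unrestricted. In the run with every compartment in $S$, the only superpolynomial part is the combinatorial search of the Appendix.

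## IV. A SYSTEM WITH TWO COMPARTMENTS

We now prove Theorem I.2. One mixture evaluates a circuit in its trace species. Two copies of the mixture, differing in one species, then compete for the available matter.

### 1. The Construction

Write each value in a PosSLP instance as a difference of positive integers. If the output is $U-U'$, compare $2U$ with $2U'+1$. We obtain a circuit with $v_1=1$, and with $v_i=v_a+v_b$ or $v_i=v_av_b$ for $a,b<i\le\ell$. Two of its values $v_\alpha\ne v_{\alpha'}$ are marked, and the answer is yes exactly when $v_\alpha>v_{\alpha'}$. All values are integers between $1$ and $V=2^{2^\ell}$. We may assume $\ell$ is large.

Introduce variables $t_0,\dots,t_{3\ell+1}$ and $y_1,\dots,y_\ell$, which will be the exponentials of the multipliers. Abbreviate $T_i=t_{2\ell+i}$. We describe a species by a monomial. Its exponents form a column of a matrix $A'$, and its coefficient is $K_j$. Each compartment contains the following species.

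| Variable | Principal species | Other species |
|---|---|---|
| $t_0$ | $2t_0$ | $1/(2t_0)$ |
| $t_i$, $i\ge1$ | $t_i/t_{i-1}^2$ | $t_{i-1}^2/t_i$ |
| $y_1$ | $T_1y_1$ | $T_1/y_1$ |
| $y_i$, sum gate | $T_iy_i$ | $T_iy_a^2/y_i$ and $T_iy_b^2/y_i$ |
| $y_i$, product gate | $T_iy_i$ | $T_iy_a^2y_b^2/y_i$ |

In addition, compartment 1 contains the *marker* $T_{\ell+1}y_\alpha$, and compartment 2 contains the marker $T_{\ell+1}y_{\alpha'}$. The mass-balance laws are

$$A'x=0,\qquad \sum_jx_j=1.$$

The principal species form a triangular basis of $A'$. The last law is independent of the others, since $A'$ has two opposite columns. Adding twice the last law to every other law puts all entries in $\{0,\dots,6\}$ without changing $H$. Note that $n=O(\ell)$.

### 2. The Equilibrium

Take one copy of the species in the table, together with one or both markers. Evaluate the monomials at

$$t_i=2^{-2^i},\qquad y_i=\sqrt{v_i},\tag{IV.2.1}$$

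and call the resulting positive vector $w$.

**Lemma IV.2.1:** There is a positive $w'$ with $A'w'=0$ and $|w'_j/w_j-1|\le V^{-3}$ for all $j$.

**Proof:** The two species of each $t_i$ have value one and opposite columns, so they cancel in every row. The species of $y_i$ have values at most $VT_i$, and they cancel in row $y_i$.

Thus the error in row $y_i$ comes only from later gates and the markers. It is at most $4nVT_{i+1}=4nVT_i^2$. Correct it by changing the principal species of $y_i$, whose value is at least $T_i$. The relative change is at most $4nVT_1$, and no other $y$-row is affected.

Each $t$-row now has error at most $5nVT_1$. Correct these rows from last to first, using their principal species. Each change is at most $2^{3\ell+2}\cdot5nVT_1$. Since $T_1=2^{-2^{2\ell+1}}$, all the relative changes are below $V^{-3}$ for large $\ell$. QED.

Take both markers, divide the other species equally between the compartments, and normalize. This shows that $H$ contains a positive point.

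Suppose $v_\alpha>v_{\alpha'}$; the other case is symmetric. Consider the reduced form (II.1.1) for the species of compartment 1, with constraints $A'x=0$. By the lemma, the logarithms of (IV.2.1) are the exact multipliers for some $u$ with $\|u-c\|\le2V^{-3}$.

Here $\kappa=2^{O(\ell\log\ell)}$. So by Lemma II.1.1, the multipliers for $u=c$ differ from these by at most $V^{-2}$. At (IV.2.1) we have $\log(y_\alpha/y_{\alpha'})\ge1/(4V)$. Hence $y_\alpha>y_{\alpha'}$ still holds at $\pi[c]$.

Divide $x[c]$ by its total $\Sigma$, and give the last law the multiplier $-\log\Sigma$. Then

$$\bar\xi_1=1,\qquad \bar\xi_2=1-T_{\ell+1}(y_\alpha-y_{\alpha'})/\Sigma<1.$$

By (I.3), this is an equilibrium with compartment 2 empty. By (II.3.4) and the case of equality in Jensen's inequality, every equilibrium has $\bar x_2=0$ and the same mole fractions in compartment 1. This proves Theorem I.2. QED.

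Any vector within distance $1/(3n)$ of this equilibrium reveals the answer. Corollary I.4 now follows from Theorems I.2 and I.3.

## APPENDIX: THE SEARCH FOR THE EXPONENTS

Let $I$ have $k+1$ elements, and let $e\in\mathbb Z^I$ be unknown, with $\|e\|\le W$. An *oracle for $I$* receives $q\in\mathbb Z^I$. It either stops the search or names an $i\in I$ at which $e_i-q_i$ is not maximal.

**Lemma A.1:** A stop can be forced with $(k+2+\log W)^{O(1+\sqrt k)}$ questions and bit operations. Every question satisfies $\|q\|\le2kW$.

The proof adapts two ideas from the computation of fixed points in the maximum norm. They are the balanced points of Chen, Li and Yannakakis [18], and the division into blocks of Feodorov and Haslebacher [19]; see also [20]. Our oracle is weaker than theirs, since it reports on only one coordinate.

### 1. A Balanced Point

Let $X$ be a nonempty set of integer points in a cube in $\mathbb R^d$. With the convention $w_0=q_0=0$, let $E_i(q)$ be the set of $w\in X$ for which $w_i-q_i$ is maximal among the indices $0,\dots,d$. Put

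$$\Phi(q)=\sum_{w\in X}\ \max_{0\le i\le d}(w_i-q_i)+\frac{|X|}{d+1}\sum_{i=1}^dq_i .$$

This function tends to infinity with $\|q\|$. At an integer minimizer, compare $\Phi$ with its value after lowering one $q_i$ by one, and after raising all of $q_1,\dots,q_d$ by one. We find

$$|E_i(q)|\ge|X|/(d+1),\qquad 0\le i\le d.$$

We call such a $q$ balanced. It lies in the cube, since all the sets $E_i(q)$ are nonempty.

The function $\Phi$ is $L^\natural$-convex. It can therefore be minimized on the cube with a number of evaluations polynomial in $d$ and the logarithm of the side ([21], Section 10.3).

In our application, membership in $X$ is determined by a list of inequalities $w_i-w_l\le\text{constant}$. Let $Z\ge d$ bound the binary length of this list, the cube and $q$. These inequalities, with those that select the maximum, divide the cube into $Z^{O(d)}$ cells. On each cell the summand of $\Phi$ is linear.

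To sum over a cell, eliminate one variable at a time. Split into $O(d^2)$ cases according to which lower and upper bounds on that variable are tightest, breaking ties by index. The sum of a polynomial over an integer interval is a polynomial in the endpoints. So $\Phi$ and $|X|$ can be evaluated in time $Z^{O(d)}$, and a balanced point can be found in time of the same form.

### 2. Proof of Lemma A.1

Suppose we have an oracle for a disjoint union $B\cup T$, where $|B|=d$. We construct an oracle for $T$.

Let $q_T$ be given. For each $j\in T$, consider the hypothesis that $e_j-q_j$ is maximal within $T$. Keep a set $X_j\subset\mathbb Z^B$ which, under that hypothesis, contains the vector

$$w=\big(e_i-(e_j-q_j)\big)_{i\in B}.$$

Initially $X_j$ is the cube of radius $2W+\|q_T\|$. Repeat the following steps.

1. If some $X_j$ is empty, name $j$.
2. Find a balanced point $q^j$ for each $X_j$. Let $q_B$ be their coordinatewise maximum, and ask the given oracle about $(q_B,q_T)$. If it stops, stop.
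3. If it names $j\in T$, delete $E_0(q^j)$ from $X_j$.
4. If it names $i\in B$, choose $j$ with $q^j_i=q_i$, and delete $E_i(q^j)$ from $X_j$.

The deletions are valid. Under hypothesis $j$, if $w\in E_0(q^j)$, then $w\le q^j\le q_B$. So $j$ would be maximal in $B\cup T$, and could not be named. If $w\in E_i(q^j)$ and $q_i^j=q_i$, then $i$ would be maximal in $B\cup T$, because $q_B\ge q^j$.

Each round removes at least a fraction $1/(d+1)$ of one set. So the number of rounds is polynomial in $k$ and $\log(W+\|q_T\|)$.

Now divide all but one of the indices into at most $\lceil\sqrt k\rceil$ nonempty blocks, each of size at most $\lceil\sqrt k\rceil$. Remove the blocks one after another by this construction. Each removal multiplies the number of questions by a polynomial, and increases their norm by at most $2W$.

We end with an oracle for a single index, and ask it about $q=0$. A single index is always maximal, so the oracle must stop. QED.
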